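# A Short Proof of Asymptotically Lossless Aggregation for Logistic Regression in Data Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xi, Lin, and Chen showed that the logistic regression fit of a union of data cells can be recovered, up to a vanishing error, from the fitted coefficients and information matrices of the cells. Their proof rests on a strong consistency theorem for generalized linear models. In this paper, we obtain the same almost sure rate from convexity and Kronecker's lemma. We work under the assumptions used in the original proof: a fixed number of cells sharing one model, bounded covariates, linearly growing design eigenvalues, and a convergence condition on the errors. The main step bounds the aggregation error by a difference of log-likelihoods. By a separate argument, we prove the accompanying consistency rates when the design eigenvalues merely diverge. One intermediate inequality in the original consistency theorem is false, and we give a counterexample to it.

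**Index Terms**—data cubes, logistic regression, aggregation, convexity, strong consistency

## I. INTRODUCTION

Logistic regression has no closed-form estimator, so the model of a large data set cannot be assembled from those of its parts as easily as a sum or an average. This is an obstacle in a data cube, where each roll-up asks for the model of a new union of cells.

*Example 1:* A hospital network fits a model of patient readmission at each of its sites. Each site reports its coefficients and information matrix, but no patient records. The network averages the coefficients with the matrices as weights. How far is the result from the model fitted to all the records together? ■

Xi, Lin, and Chen [12] proposed this weighted average and answered the question. Under their regularity conditions, with $n$ records per cell, the distance is almost surely $o((\log n)^{1+\delta}/n)$ for every $\delta>0$. Their proof uses a theorem of Chen, Hu, and Ying [5] to locate every cell estimator and the pooled estimator, and then bounds a Taylor remainder by the distances between them.

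In this paper, we bound the remainder by a loss of log-likelihood instead. The pooled estimator minimizes the total loss by definition, so the true parameter may be put in its place. What remains is to maximize a quadratic in one variable. The proof uses no consistency theorem, no rate for the pooled estimator, and no bounds on the individual matrix weights.

Section II states the problem, and Section III contains the entire proof of the main theorem. Section IV, which that proof does not use, treats the consistency rates that [12] states under a weaker design condition. Section V gives two counterexamples. Related work is discussed in Section VI, and Section VII concludes.

## II. CONCEPTS AND PROBLEM DEFINITION

In this section, we recall the scheme of [12] and list the statements to be proved. We write $\|\cdot\|$ for the Euclidean norm, and $A\succeq A'$ when $A-A'$ is positive semidefinite.

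### A. Logistic regression in a data cell

An aggregated cell $c_a$ is the union of base cells $c_1,\dots,c_K$. Cell $c_k$ holds the records $(y_{kj},\mathbf x_{kj})\in\{0,1\}\times\mathbb R^d$, $j=1,\dots,n$. Put
$$\psi(t)=\log(1+e^t),\qquad \mu(t)=\dot\psi(t)=\frac{e^t}{1+e^t}.$$
The model is $P(y_{kj}=1)=\mu(\beta_0^T\mathbf x_{kj})$, with the same $\beta_0$ in all cells. The covariates are nonrandom; for random covariates, the assumptions and results are read conditionally on them.

The log-likelihood of $c_k$ is the concave function
$$l_k(\beta)=\sum_{j=1}^n\big[y_{kj}\beta^T\mathbf x_{kj}-\psi(\beta^T\mathbf x_{kj})\big],$$
and that of $c_a$ is $l_a=\sum_kl_k$. Their maximizers, the **maximum likelihood estimates (MLEs)**, are denoted by $\hat\beta_k$ and $\hat\beta_a$. The errors and the score at $\beta_0$ are
$$\varepsilon_{kj}=y_{kj}-\mu(\beta_0^T\mathbf x_{kj}),\qquad S_k=l_k'(\beta_0)=\sum_{j=1}^n\varepsilon_{kj}\mathbf x_{kj}.$$

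Let $X_k$ be the matrix with rows $\mathbf x_{kj}^T$, and let $\lambda_k$ be the smallest eigenvalue of $X_k^TX_k$. Define $X_a$ and $\lambda_a$ in the same way for $c_a$. Then $\lambda_a\ge\sum_k\lambda_k$.

### B. Compression and aggregation scheme

Cell $c_k$ is compressed to $(\hat\beta_k,A_k)$, where
$$A_k=-l_k''(\hat\beta_k)=\sum_{j=1}^n\dot\mu(\hat\beta_k^T\mathbf x_{kj})\,\mathbf x_{kj}\mathbf x_{kj}^T .$$
This pair determines the linearization $F_k(\beta)=A_k(\hat\beta_k-\beta)$ of $l_k'$. The **aggregated estimate** is
$$\tilde\beta_a=A_a^{-1}\sum_{k=1}^KA_k\hat\beta_k,\qquad A_a=\sum_{k=1}^KA_k .$$
Since $\sum_kl_k'(\hat\beta_a)=0$, we have
$$A_a(\tilde\beta_a-\hat\beta_a)=\sum_{k=1}^K\big[F_k(\hat\beta_a)-l_k'(\hat\beta_a)\big].\tag{1}$$

### C. Conditions and previous results

Unless stated otherwise, $K$ and $d$ are fixed and $n\to\infty$. Throughout Sections II–IV we assume that
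$$\|\mathbf x_{kj}\|\le R\quad\text{for all }k,j.$$
In [12], this bound is stated in Theorem 4.1 and used again in the proof of Theorem 4.2. Example 2 below shows that it cannot simply be omitted. The other conditions are the following, for each $k$.

- **(C1)** $\lambda_k\to\infty$.
- **(C2)** For every square-summable sequence of constants $(\xi_j)$, the series $\sum_j\xi_j\varepsilon_{kj}$ converges almost surely (a.s.).
- **(C3)** $\lambda_k\ge C_1n$ for all large $n$, where $C_1>0$ is a constant.

Condition (C3) implies (C1). Independent responses satisfy (C2) by Kolmogorov's convergence criterion [6], but our theorems do not require independence.

Fix any $\delta>0$ and put
$$\phi(t)=\{(\log t)^{1+\delta}/t\}^{1/2},\qquad k_0=\arg\max_k\|\hat\beta_k-\beta_0\|.$$
The almost sure rates asserted in [12] are these.

- **(S1)** Under (C1)–(C3), $\|\tilde\beta_a-\hat\beta_a\|=o(\phi(\lambda_{k_0})^2)$.
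- **(S2)** Under (C1)–(C3), $\|\tilde\beta_a-\beta_0\|=o(\phi(\lambda_{k_0}))$.
- **(S3)** Under (C1) and (C2), each $\hat\beta_k\to\beta_0$, and both $\|\tilde\beta_a-\beta_0\|$ and $K\|\hat\beta_{k_0}-\beta_0\|$ are $o(K\phi(\lambda_{k_0}))$.

Statement (S1) is the main theorem, [12, Theorem 4.2], and says that the compression is asymptotically lossless. Statements (S2) and (S3) come from [12, Theorem 4.1]. That theorem also contains the intermediate inequality
$$\|\tilde\beta_a-\beta_0\|\le K\|\hat\beta_{k_0}-\beta_0\|\quad\text{for all large }n.\tag{2}$$
We prove (S1)–(S3) in full. Inequality (2) is false in general (Example 3).

## III. COMPRESSIBILITY OF LOGISTIC REGRESSION

We need one lemma. It is the logistic case of an inequality of Bach [2], and we prove it directly.

**Lemma 3.1:** If $\hat\beta_k$ exists, then for every $\beta\in\mathbb R^d$,
$$\|F_k(\beta)-l_k'(\beta)\|\le R\,[\,l_k(\hat\beta_k)-l_k(\beta)\,].$$

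*Proof:* Define the remainders
$$r(s,t)=\mu(s)-\mu(t)-\dot\mu(t)(s-t),$$
$$D(s,t)=\psi(s)-\psi(t)-\mu(t)(s-t).$$
Since $|\ddot\mu|=|1-2\mu|\,\dot\mu\le\ddot\psi$, both $\psi+\mu$ and $\psi-\mu$ are convex. They lie above their tangents, which says that $|r|\le D$.

Put $s_j=\beta^T\mathbf x_{kj}$ and $t_j=\hat\beta_k^T\mathbf x_{kj}$. Using the likelihood equation $\sum_jy_{kj}\mathbf x_{kj}=\sum_j\mu(t_j)\mathbf x_{kj}$ to eliminate the responses, we get
$$F_k(\beta)-l_k'(\beta)=\sum_jr(s_j,t_j)\,\mathbf x_{kj},\qquad l_k(\hat\beta_k)-l_k(\beta)=\sum_jD(s_j,t_j).\tag{3}$$
The triangle inequality finishes the proof. ■

Let $B$ be the closed unit ball centered at $\beta_0$, and let $\alpha>0$ be the minimum of $\dot\mu(t)$ over $|t|\le R(\|\beta_0\|+1)$. For every cell, including $c_a$,
$$-l_k''(\beta)\succeq\alpha X_k^TX_k\succeq\alpha\lambda_kI\qquad(\beta\in B).\tag{4}$$
We can now bound the error for an arbitrary data set, with no probability involved.

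**Theorem 3.1:** Suppose that $\|\mathbf x_{kj}\|\le R$ and $\lambda_k>0$ for all $k,j$, and that
$$\eta:=\max_{1\le k\le K}\frac{\|S_k\|}{\alpha\lambda_k}<\frac12 .$$
Then $\hat\beta_1,\dots,\hat\beta_K$ and $\hat\beta_a$ exist, are unique, and lie within $2\eta$ of $\beta_0$. Moreover,
$$\|\tilde\beta_a-\hat\beta_a\|\le R\eta^2/2 .$$

*Proof:* By (4), for $\|\mathbf u\|\le1$ and $k=1,\dots,K$,
$$l_k(\beta_0+\mathbf u)-l_k(\beta_0)\le\alpha\lambda_k\Big(\eta\|\mathbf u\|-\tfrac12\|\mathbf u\|^2\Big)\le\tfrac12\alpha\lambda_k\eta^2.\tag{5}$$
The middle expression is negative for $\|\mathbf u\|>2\eta$. Hence each $l_k$, and also their sum $l_a$, attains its maximum over $B$ within distance $2\eta<1$ of $\beta_0$. By strict concavity, this interior maximizer is the unique global one.

In particular, (4) gives $A_a\succeq\alpha(\sum_k\lambda_k)I$. Therefore
$$\begin{aligned}
\alpha\Big(\sum_k\lambda_k\Big)\|\tilde\beta_a-\hat\beta_a\|
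&\le R\sum_k[\,l_k(\hat\beta_k)-l_k(\hat\beta_a)\,]&&\text{by (1) and Lemma 3.1}\\
&\le R\sum_k[\,l_k(\hat\beta_k)-l_k(\beta_0)\,]&&\text{since }l_a(\hat\beta_a)\ge l_a(\beta_0)\\
&\le\tfrac12R\eta^2\,\alpha\sum_k\lambda_k&&\text{by (5).}\qquad\blacksquare
\end{aligned}$$

The main theorem now follows from Kronecker's lemma [6]: if $h_n>0$ is nonincreasing and tends to zero, and $\sum_nh_nw_n$ converges, then $h_n\sum_{j\le n}w_j\to0$.

**Theorem 3.2:** Suppose that the covariates are bounded and that (C2) and (C3) hold. Then, almost surely, all the estimates exist for large $n$, and
$$\|\tilde\beta_a-\hat\beta_a\|=o\big((\log\lambda_{k_0})^{1+\delta}/\lambda_{k_0}\big),\qquad\|\tilde\beta_a-\beta_0\|=o(\phi(\lambda_{k_0})).$$

*Proof:* The numbers $h_j=\{j(\log j)^{1+\delta}\}^{-1/2}$, $j\ge2$, are square-summable. By (C2), each coordinate of $\sum_jh_j\varepsilon_{kj}\mathbf x_{kj}$ converges a.s. Kronecker's lemma gives $h_nS_k\to0$, and so $\eta=o(\phi(n))$ by (C3).

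For large $n$, Theorem 3.1 bounds the two norms by $R\eta^2/2$ and $2\eta+R\eta^2/2$. Finally, $C_1n\le\lambda_{k_0}\le R^2n$, so $\phi(n)=O(\phi(\lambda_{k_0}))$. ■

This completes the proof of (S1) and (S2). Note that Theorem 3.1 never uses the equality of the cell sizes, and that its constant does not depend on $K$.

## IV. EXTENSION TO SLOWLY GROWING EIGENVALUES

In this section, we drop (C3) and prove (S3). A cell may now carry far more information in some directions than in others, and the single number $\eta$ is too crude. The argument in [12] uses the theorem of [5] and inequality (2). We use neither: we first treat linear least squares, and then pass to the logistic model by one Newton step.

We write $\|\mathbf v\|_4=(\sum_jv_j^4)^{1/4}$, so that $\|\mathbf v\|_4\le\|\mathbf v\|$. We use repeatedly that $\phi(t)$ and $t^{1/4}\phi(t)$ decrease to zero for large $t$. We also use Hardy's inequality [9]: for $g\ge0$,
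$$\int_0^\infty\Big(\frac1t\int_0^tg\Big)^2dt\le4\int_0^\infty g^2 .$$

### A. Linear least squares

The first assertion below is due to Lai, Robbins, and Wei [10], as is the plan of inducting on the regressors; see also [4]. The second assertion will control the nonlinearity.

**Lemma 4.1:** Let $z_1,\dots,z_d$ be bounded nonrandom sequences, and let $Z$ be the $n\times d$ matrix whose columns are their first $n$ terms. Suppose that the smallest eigenvalue $\lambda$ of $Z^TZ$ tends to infinity. Let $e=(e_j)$ be a random sequence with the property in (C2), and put $\mathbf b=(Z^TZ)^{-1}Z^T(e_1,\dots,e_n)^T$. Then, almost surely,
$$\|\mathbf b\|=o(\phi(\lambda)),\qquad\|Z\mathbf b\|_4=o(\lambda^{1/4}\phi(\lambda)).$$

*Proof:* We first bound the component of $e$ along the residual of one column on any set of other columns. We then expand $Z\mathbf b$ in such residuals.

Regard $\mathbb R^n$ as a subspace of $\ell^2$. For $J\subseteq\{1,\dots,d\}$, let $P_n^J$ be the orthogonal projection onto the vectors of $\mathbb R^n$ orthogonal to the columns indexed by $J$. It acts on any sequence through the first $n$ terms, and its range increases with $n$.

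For $i\notin J$, put $q_n=P_n^Jz_i$, $q_0=0$, and $s_n=\|q_n\|^2$. We have $P_m^Jq_n=q_{\min(m,n)}$, so the increments $q_n-q_{n-1}$ are orthogonal, with squared norms $s_n-s_{n-1}$. Also $q_n=Z\mathbf v$ for some $\mathbf v$ with $v_i=1$, so $s_n\ge\lambda\to\infty$.

Call $J$ *good* if $\langle P_n^J\xi,e\rangle$ converges a.s. for every $\xi\in\ell^2$. The empty set is good by assumption.

*Step 1.* Let $J$ be good, and let $h$ be positive, nonincreasing, and square-integrable on $(0,\infty)$. We claim that
$$h(s_n)\langle q_n,e\rangle\to0\quad\text{a.s.}\tag{6}$$
Take $\xi=\sum_mh(s_m)(q_m-q_{m-1})$, omitting the terms with $s_m=0$. Then $\|\xi\|^2\le\int h^2$, and
$$\langle P_n^J\xi,e\rangle=\sum_{m\le n}h(s_m)\langle q_m-q_{m-1},e\rangle .$$
These sums converge a.s., so Kronecker's lemma gives (6).

*Step 2.* If $J$ is good, then so is $J\cup\{i\}$. To see this, fix any $\xi\in\ell^2$. For large $n$,
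$$\langle P_n^{J\cup\{i\}}\xi,e\rangle=\langle P_n^J\xi,e\rangle-\frac{\langle\xi,q_n\rangle}{s_n}\langle q_n,e\rangle .\tag{7}$$
Let $g$ equal $|\langle\xi,q_m-q_{m-1}\rangle|/(s_m-s_{m-1})$ on each nonempty interval $(s_{m-1},s_m]$. Then $|\langle\xi,q_n\rangle|\le\int_0^{s_n}g$, and $\int g^2\le\|\xi\|^2$ by Bessel's inequality.

If $g=0$, the last term of (7) vanishes. Otherwise, let $g^*$ be the nonincreasing rearrangement of $g$, and put $h(t)=t^{-1}\int_0^tg^*$. This function is positive and nonincreasing, and it is square-integrable by Hardy's inequality. Since $|\langle\xi,q_n\rangle|/s_n\le h(s_n)$, the last term of (7) tends to zero by (6).

Thus every $J$ is good. Apply (6) with $h(t)=1/(t\phi(t))$ for $t\ge2$ and $h(t)=h(2)$ for $t<2$. Almost surely, for all of the finitely many pairs $(J,i)$,
$$\langle q_n,e\rangle/s_n=o(\phi(s_n)).\tag{8}$$

*Step 3.* For each large $n$, apply Gram–Schmidt without normalization to the columns of $Z$, always selecting the column with the longest current residual. This gives orthogonal vectors $p_1,\dots,p_d$, each equal to $q_n$ for some pair $(J,i)$.

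By the selection rule and the Cauchy–Schwarz inequality, every elimination coefficient has absolute value at most one. By induction, $p_m=Z\mathbf v_m$ with $\|\mathbf v_m\|\le2^{m-1}$. The entries of $p_m$ are therefore bounded uniformly in $n$. Writing $\sigma_m=\|p_m\|^2\ge\lambda$, we obtain $\|p_m\|_4=O(\sigma_m^{1/4})$.

Since $Z\mathbf b$ is the projection of $(e_1,\dots,e_n)^T$ onto the column space of $Z$,
$$Z\mathbf b=\sum_m\tau_mp_m,\qquad\mathbf b=\sum_m\tau_m\mathbf v_m,$$
where $\tau_m=\langle p_m,e\rangle/\sigma_m=o(\phi(\sigma_m))$ by (8). Both assertions follow from the triangle inequality and $\sigma_m\ge\lambda$. ■

### B. Logistic regression

**Theorem 4.1:** Suppose that the covariates are bounded and that (C1) and (C2) hold. Then, almost surely, all the estimates exist for large $n$, and
$$\|\hat\beta_k-\beta_0\|=o(\phi(\lambda_k))\quad(1\le k\le K),\qquad\|\tilde\beta_a-\beta_0\|=o(\phi(\lambda_a)).$$

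*Proof:* List the records of $c_a$ by taking one from each base cell in turn. The resulting sequence satisfies (C1). It also satisfies (C2), since each series splits into $K$ convergent ones. We may therefore treat all $K+1$ cells alike, and we drop the cell subscript for the moment.

Let $W$ be the diagonal matrix with entries $w_j=\dot\mu(\beta_0^T\mathbf x_j)\in[\alpha,1/4]$. Apply Lemma 4.1 to $Z=W^{1/2}X$ and $e_j=\varepsilon_j/\sqrt{w_j}$. Since the weights are bounded above and below, $\mathbf b=(X^TWX)^{-1}S$ satisfies
$$\|\mathbf b\|=o(\phi(\lambda)),\qquad\rho:=\|X\mathbf b\|_4\to0 .$$

Put $\gamma=\beta_0+\mathbf b$. Then $l'(\gamma)=-X^T\mathbf r$, where $r_j=r(\gamma^T\mathbf x_j,\beta_0^T\mathbf x_j)$. Since $|r(s,t)|\le(s-t)^2$, we have $\|\mathbf r\|\le\rho^2$. Once $\|\mathbf b\|\le1/2$, inequality (4) gives
$$l(\gamma+\mathbf u)-l(\gamma)\le\rho^2\|X\mathbf u\|-\tfrac12\alpha\|X\mathbf u\|^2\qquad(\|\mathbf u\|\le1/2).$$
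For large $n$, the right side is negative on the sphere $\|\mathbf u\|=1/2$, where $\|X\mathbf u\|\ge\sqrt\lambda/2$. As in Theorem 3.1, the MLE exists, lies in $B$, and satisfies $\|X(\hat\beta-\gamma)\|\le2\rho^2/\alpha$. Hence
$$\|\hat\beta-\beta_0\|\le\|\mathbf b\|+\frac{2\rho^2}{\alpha\sqrt\lambda}=o(\phi(\lambda)),\qquad\|X(\hat\beta-\beta_0)\|_4\le\rho+\frac{2\rho^2}{\alpha}\to0.\tag{9}$$

Now put $\mathbf v=\tilde\beta_a-\hat\beta_a$. By (1) and (3), $A_a\mathbf v=X_a^T\mathbf r_a$, where $\mathbf r_a$ has the entries $r(\hat\beta_a^T\mathbf x_{kj},\hat\beta_k^T\mathbf x_{kj})$. Applying (9) to the base cells and to $c_a$, we get
$$\|\mathbf r_a\|^2\le\sum_k\|X_k(\hat\beta_a-\hat\beta_k)\|_4^4\to0 .$$
By (4),
$$\alpha\|X_a\mathbf v\|^2\le\mathbf v^TA_a\mathbf v\le\|X_a\mathbf v\|\,\|\mathbf r_a\|.$$
Thus $\|\mathbf v\|\le\|\mathbf r_a\|/(\alpha\sqrt{\lambda_a})=o(\lambda_a^{-1/2})$. Adding the bound on $\|\hat\beta_a-\beta_0\|$ from (9) completes the proof. ■

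Since $\lambda_a\ge\lambda_{k_0}$, this proves (S3). It also shows that (S2) holds without (C3).

## V. COUNTEREXAMPLES

We now justify the two comments on the original statements made in Section II-C. The responses are independent in both examples.

*Example 2 (unbounded covariates):* Take $d=1$, $\beta_0=1$, and $x_{kj}=j$. Conditions (C1)–(C3) hold. Since $\prod_{j\ge1}\mu(j)>0$, all the responses equal one with positive probability. On that event every log-likelihood is strictly increasing, and no MLE exists for any $n$. ■

*Example 3 (failure of inequality (2)):* Take $d=K=2$ and $\beta_0=0$. Let the covariates alternate between $(1,0)^T$ and $(3,1)^T$ in $c_1$, and between $(1,0)^T$ and $(3,-1)^T$ in $c_2$. They are bounded, and (C1)–(C3) hold. Since $\hat\beta_k\to0$, we have $A_k/n\to M_k/8$ a.s., where
$$M_1=\begin{pmatrix}10&3\\3&1\end{pmatrix},\qquad M_2=\begin{pmatrix}10&-3\\-3&1\end{pmatrix}.$$

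Lemma 3.1 at $\beta=0$, together with (5), gives $\|A_k\hat\beta_k-S_k\|=O(n\eta^2)=o(\sqrt n)$ a.s. By the central limit theorem, $\sqrt n(\hat\beta_1,\hat\beta_2)$ converges in law to a nondegenerate normal vector $(U_1,U_2)$ in $\mathbb R^4$. Jointly with it, $\sqrt n\,\tilde\beta_a$ converges to
$$T(U_1,U_2)=(M_1+M_2)^{-1}(M_1U_1+M_2U_2).$$

At $\mathbf u_1=-\mathbf u_2=(1,0)^T$ we have $T(\mathbf u_1,\mathbf u_2)=(0,3)^T$. The open set where $\|T(\mathbf u_1,\mathbf u_2)\|>2\max_k\|\mathbf u_k\|$ is therefore nonempty, and it has positive normal probability. Consequently,
$$\liminf_{n\to\infty}P\big(\|\tilde\beta_a\|>2\max_k\|\hat\beta_k\|\big)>0 .$$
With positive probability, then, the inequality in (2) fails for infinitely many $n$. ■

In [12], inequality (2) is derived from the bound $\|A_a^{-1}A_k\|\le1$ on the operator norm. That bound holds when the matrices $A_k$ commute, but not in general. In Example 3, the limit of $A_a^{-1}A_1$ sends $(1,0)^T$ to $(1/2,3/2)^T$.

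## VI. DISCUSSION OF RELATED WORK

The closest work is [12], to which the scheme and the rates (S1)–(S3) are due. Its proof of (S1) uses two lemmas on matrices, estimates from the proof of its consistency theorem, and the theorem of Chen, Hu, and Ying [5] for each of the $K+1$ MLEs. That theorem builds in turn on the least squares theory of [10]. Section III replaces this whole chain by Lemma 3.1, the quadratic bound (5), and Kronecker's lemma. The step that shortens the argument is the comparison $l_a(\hat\beta_a)\ge l_a(\beta_0)$, which makes it unnecessary to estimate any distance $\|\hat\beta_a-\hat\beta_k\|$. Section IV is longer because it also proves the logistic case of the theorem imported from [5], namely the rate for $\hat\beta_k$ in our Theorem 4.1.

Later work has mainly widened the scope of the method. Lin and Xi [11] extend the scheme to general estimating equations and establish strong consistency and asymptotic equivalence. Zhou et al. [13] prove asymptotic normality of the aggregated estimate in generalized linear models of growing dimension. Guerre and Wang [8] study averages of many estimators with estimated weights, taking moment bounds on those estimators as assumptions. We do not attempt this generality.

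Several of our tools come from elsewhere. The systematic use of $|\ddot\mu|\le\dot\mu$ in logistic regression is due to Bach [1]. The resulting bound of a gradient remainder by a function remainder comes from his analysis of stochastic gradient descent [2]. Locating the maximum of a concave likelihood through its values on a sphere is classical; see Fahrmeir and Kaufmann [7]. The selection rule in Lemma 4.1 is the column pivoting of Businger and Golub [3]. What we add is the application of Bach's inequality to aggregation, the fourth-norm argument that replaces (2), and the counterexample to (2).

## VII. CONCLUSIONS

We have given a short proof that the compression scheme of [12] is asymptotically lossless, at the original rate and under the assumptions of the original proof. Its core is the deterministic bound $\|\tilde\beta_a-\hat\beta_a\|\le R\eta^2/2$, valid for covariates bounded by $R$ whenever the normalized score $\eta$ is below $1/2$. We have also shown that, for bounded covariates, the consistency rates of [12] hold under (C1) and (C2) alone, although the intermediate inequality (2) does not.
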